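\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\DeclareMathOperator*{\minimize}{minimize}

\title{A Sharp Approximation Threshold for Bilevel Stochastic Interdiction with a Mixed-Integer Oracle}
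\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\Sigma_2^p$-hardness of a bilevel program is evidence against a compact exact reformulation. It leaves open whether polynomially many mixed-integer solves can make the optimality gap small. We settle this question for stochastic fuel treatment planning, a defender--attacker model that contains maximum clique interdiction. For every menu of treatments, budget factor $\beta$, and approximation ratio $\rho$, we prove a dichotomy. If an explicit condition on the menu holds, then rounding a convex relaxation achieves $(\beta,\rho)$ with polynomially many follower solves. Otherwise, achieving $(\beta,\rho)$ is $\Sigma_2^p$-hard. Thus, unless the polynomial hierarchy collapses, no compact mixed-integer relaxation has a better worst-case guarantee than the Lagrangian bound of scenario decomposition. For unweighted clique interdiction, the achievable pairs are exactly those with $1/\beta+1/\rho\le 1$, and without extra budget the problem is $\Sigma_2^p$-hard to approximate within a polynomial factor.
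\end{abstract}

\section{Introduction}

Algorithms for mixed-integer bilevel programs usually solve a sequence of single-level mixed-integer linear programs (MILPs), and on large instances they stop with an open gap. The scenario decomposition method of \citet{LM26} is a recent example. Its authors motivate it by $\Sigma_2^p$-hardness, which makes a compact \emph{exact} reformulation unlikely, and they report relative gaps of up to $47.5\%$ on fuel treatment planning. However, exact hardness is compatible with a compact MILP that is always accurate to $1\%$. We ask what gap can be guaranteed by polynomially many MILP solves, and whether any method improves on convexification.

We study this question for the Bilevel Fuel Treatment Planning model of \citet{Lagos25}. Write $[m]=\{1,\ldots,m\}$ and $\Delta=\{y\in\mathbb{R}^m_+ \colon \sum_r y_r=1\}$. The leader applies one of $m$ treatments to each area $i\in V$. Given cost vectors $c_i\in\mathbb{Q}_+^m$ and a budget $E$, the set of \emph{plans} is
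\[
\X(E)=\Big\{x=(x_i)_{i\in V} \colon x_i\in\Delta\cap\{0,1\}^m,\ \sum_{i\in V}c_i^\top x_i\le E\Big\}.
\]
Scenario $s\in\cS$ then occurs with probability $p_s>0$. The follower attacks areas over periods $t\in\cT$, subject to limits on clusters $V_k\subseteq V$:
\[
\Z_s=\Big\{z\in\{0,1\}^{V\times\cT} \colon \sum_{t\in\cT}z_{it}\le1\ \ \forall i,\quad \sum_{i\in V_k}z_{it}\le b_k^{ts}\ \ \forall k,t\Big\}.
\]
With damage vectors $a_i^{ts}\in\mathbb{Q}_+^m$, the problem is
\begin{equation}\label{eq:P}\tag{\textbf{BiFTP}}
\minimize_{x\in\X(E)}\quad F(x)=\sum_{s\in\cS}p_s\max_{z\in\Z_s}D_s(x,z),\qquad D_s(x,z)=\sum_{i,t}z_{it}\,(a_i^{ts})^\top x_i .
\end{equation}
We denote its optimal value by $f^\star(E)$. This is the formulation of \citet[Section~5]{LM26} with the attack variables summed over treatments. As they observe, every attack can then be replayed against every plan.

\begin{assumption}
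All data are rational, the limits $b_k^{ts}$ are nonnegative integers, and $\X(E)\neq\emptyset$.
\end{assumption}

The answer depends on the relative costs and effects of the treatments. A \emph{menu} is a pair $(c,\A)$ with $c\in\mathbb{Q}_+^m$ and a nonempty, possibly infinite, set of \emph{profiles} $\A\subseteq\mathbb{Q}_+^m$. An instance \emph{uses} the menu if each of its cost vectors is a nonnegative multiple of $c$ and each of its damage vectors is a nonnegative multiple of a profile.

\begin{definition}\label{def:round}
Let $\beta,\rho\ge1$. The menu $(c,\A)$ is \emph{$(\beta,\rho)$-roundable} if for every $y\in\Delta$ there is a treatment $r\in[m]$ such that
\[
c_r\le\beta\,c^\top y\qquad\text{and}\qquad \alpha_r\le\rho\,\alpha^\top y\quad\text{for all }\alpha\in\A .
\]
\end{definition}

In words, every mixture of treatments can be replaced by a single treatment that costs at most $\beta$ times as much and allows at most $\rho$ times the damage.

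\subsection{Literature Review}

The exact complexity of discrete bilevel optimization is well understood. Hardness for $\Sigma_2^p$ goes back to \citet{Jeroslow85}, and \citet{SC26} prove completeness for general integer variables. Clique interdiction is $\Sigma_2^p$-complete \citep{Rutenburg94,Furini19}, and recent meta-theorems cover many other interdiction and robust problems \citep{GW25,GJOW26,GOW26}. Such results do not determine approximability. Knapsack interdiction, for instance, is $\Sigma_2^p$-complete \citep{Caprara14} and has a polynomial-time approximation scheme \citep{Chen22}. Trade-offs of the form $(1+\epsilon,1+1/\epsilon)$ between budget and objective are familiar from the pseudoapproximation algorithms of \citet{Burch03} and \citet{CZ17}.

The closest earlier work concerns inapproximability in the polynomial hierarchy. \citet{KoLin95} show that several min-max problems, including a min-max clique problem, remain hard for the second level when some constant error is allowed. \citet{Umans99} uses dispersers to obtain polynomial factors for $\Sigma_2^p$ minimization problems on Boolean formulas and succinct set systems. \citet{MU02} use list-decodable codes in a reduction at the third level, and our use of codes is in the same spirit. To our knowledge, neither a sharp second-level threshold for interdiction nor polynomial-factor $\Sigma_2^p$-hardness for clique interdiction was known.

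Our graphs build on the reduction of \citet{FGLSS96}. To make them resistant to vertex deletion, we combine the shifting technique of \citet{LY94} with concentration of measure, used as in \citet{BE76}. The resulting property is related to vertex Folkman graphs \citep{DR10}.

\subsection{Computational Complexity}

An \emph{oracle algorithm} is a deterministic polynomial-time algorithm that may solve MILPs at unit cost. This covers compact single-level relaxations. It also covers every cutting-plane or decomposition scheme that solves polynomially many MILPs of polynomial size. The decision problems solved by oracle algorithms form the class $\PNP$. Hence an oracle algorithm for a $\Sigma_2^p$-hard problem would give $\Sigma_2^p=\PNP$ and collapse the polynomial hierarchy. Ordinary NP-hardness of approximation says nothing about such algorithms.

We measure primal and dual quality as follows. A \emph{$(\beta,\rho)$-plan} is a plan $x\in\X(\beta E)$ with $F(x)\le\rho f^\star(E)$. A \emph{$(\beta,\rho)$-bound} is a number $L$ with $L\le f^\star(E)$ and $f^\star(\beta E)\le\rho L$. For $\beta=1$, these are a feasible solution and a lower bound within a factor $\rho$ of the optimum.

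If the leader can alter the follower's constraints arbitrarily, the standard reduction yields instances with optimal value $0$ or $1$ \citep[see][]{SC26}, so no ratio is achievable. That argument does not apply to \ref{eq:P}. Here attacks can be replayed, every part of an attack is again an attack, and the leader has only a budget constraint.

\subsection{Contributions and Outline}

Our main result shows that Definition~\ref{def:round} describes exactly what oracle algorithms can achieve.

\begin{theorem}\label{thm:main}
Fix a menu $(c,\A)$ and rationals $\beta,\rho\ge1$, and consider the instances of \ref{eq:P} that use this menu.
\begin{enumerate}[(i)]
\item If the menu is $(\beta,\rho)$-roundable, then Algorithm~\ref{alg:round} returns a $(\beta,\rho)$-plan and a $(\beta,\rho)$-bound. It is an oracle algorithm whose only MILPs are follower problems.
\item Otherwise, given an instance and a rational $\theta$, it is $\Sigma_2^p$-hard to distinguish between
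\[
f^\star(E)\le\theta\qquad\text{and}\qquad f^\star(\beta E)>\rho\,\theta .
\]
This holds with one period, clusters of size two, and a constant number of scenarios (one if $|\A|=1$). Hence no oracle algorithm computes $(\beta,\rho)$-plans or $(\beta,\rho)$-bounds unless $\Sigma_2^p=\PNP$.
\end{enumerate}
\end{theorem}

Part (i) is elementary threshold rounding. The contribution is part (ii), which shows that nothing does better, for any menu. One consequence is that the Lagrangian bound of scenario decomposition, with polynomially many follower responses, has the best possible worst-case guarantee (Proposition~\ref{prop:lagr}).

The proof constructs instances in which the leader either can make a pure plan behave like a mixed strategy or gains nothing from mixing, and it is $\Sigma_2^p$-hard to tell which. There are three steps. First, assignments to the existential variables of a quantified formula are encoded as colorings, and an attack is admitted only if it refutes every assignment with whose coloring it correlates. Second, admissible attacks are represented by cliques of a graph. Third, this graph is replaced by one in which the relevant cliques survive the deletion of almost all vertices, so that the leader cannot interfere with the representation.

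Section~\ref{sec:prelim} presents the relaxation, the algorithm, and the results we cite. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Sections~\ref{sec:clique} and~\ref{sec:fuel} compute the thresholds for clique interdiction and for fuel treatment menus. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Single-Level Reformulation and Relaxation}

Listing all attacks gives the replay cuts of \citet{LM26} and an exact MILP of exponential size. Let $\overline{\X}(E)$ be $\X(E)$ without integrality. The convex relaxation is
\begin{equation}\label{eq:R}\tag{\textbf{R}}
LB=\min\Big\{\sum_{s\in\cS}p_s\theta_s \colon x\in\overline{\X}(E),\ \ \theta_s\ge D_s(x,z)\ \ \forall z\in\Z_s,\ s\in\cS\Big\}.
\end{equation}
Equivalently, $LB$ is the minimum of $F$ over $\overline{\X}(E)$, so $LB\le f^\star(E)$.

The cuts in \eqref{eq:R} are separated by solving one follower problem per scenario. For a rational linear program given by a separation oracle, the ellipsoid method finds in oracle-polynomial time an optimal solution, together with an optimal dual solution supported on inequalities returned by the oracle \citep[Sections~6.4 and~6.5]{GLS88}. We can therefore compute $LB$, an optimal $\bar x$, and nonempty sets $\widehat{\Z}_s\subseteq\Z_s$ of polynomial size whose cuts already give the value $LB$.

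Dualizing non-anticipativity with these cuts, as in \citet{CS99} and \citet{LM26}, gives the bound
\[
LD=\max_{\lambda\colon\sum_s p_s\lambda_s=0}\ \sum_{s\in\cS}p_s\min_{x\in\X(E)}\Big(\max_{z\in\widehat{\Z}_s}D_s(x,z)+\lambda_s^\top x\Big).
\]

\begin{proposition}\label{prop:lagr}
We have $LB\le LD\le f^\star(E)$. In particular, $LD$ is a $(\beta,\rho)$-bound whenever $LB$ is.
\end{proposition}
\begin{proof}
Evaluating every inner minimum at one optimal plan cancels the multipliers and gives $LD\le f^\star(E)$. Replacing $\X(E)$ by $\overline{\X}(E)$ can only decrease $LD$. The resulting expression is the Lagrangian dual of \eqref{eq:R}, restricted to the sets $\widehat{\Z}_s$ and written with one copy of $x$ per scenario. By linear programming duality it equals $LB$.
\end{proof}

\subsection{Rounding Algorithm}

Algorithm~\ref{alg:round} rounds each area separately. It does not need to know the menu, and it applies equally when different areas use different roundable menus.

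\begin{algorithm}[ht]\small
\caption{Relax and Round}\label{alg:round}
\KwIn{An instance of \ref{eq:P} and rationals $\beta,\rho\ge1$}
Solve \eqref{eq:R} to obtain $\bar x$ and $LB$\;
\For{$i\in V$}{
Choose $r$ with $c_{ir}\le\beta\,c_i^\top\bar x_i$ and $a_{ir}^{ts}\le\rho\,(a_i^{ts})^\top\bar x_i$ for all $t\in\cT$, $s\in\cS$\label{line:choose}\;
Set $x_i$ to the $r$th unit vector\;
}
\textbf{Return:} $x$ and $LB$\;
\end{algorithm}

\subsection{Codes, Proofs, and Concentration}

We use four known results. All algorithms in them are deterministic.

\begin{fact}[\citealp{GS99}]\label{fact:GS}
Let $\F$ be a finite field, $\Gamma\subseteq\F^2$, and $n\ge1$. The polynomials of degree at most $n$ whose graphs contain more than $2\sqrt{n|\Gamma|}$ points of $\Gamma$ can be listed in time polynomial in $n$ and $|\F|$.
\end{fact}

\begin{fact}[\citealp{Justesen72}]\label{fact:code}
There is a constant $\delta_0>0$ such that, for every message length, a generator matrix of a binary linear code of relative distance at least $2\delta_0$ can be computed in polynomial time.
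\end{fact}

The next statement is the existence of probabilistically checkable proofs of proximity \citep{BGHSV06,DinurR06}, with the error reduced by expander walks \citep{AKS87}.

\begin{fact}\label{fact:pcp}
Given a Boolean circuit $C$ and $\tau\in(0,1/2]$, one can compute in time polynomial in $|C|$ and $1/\tau$ a list of tests whose length is a power of two. Each test is a predicate of $O(\log(1/\tau))$ Boolean variables, which are inputs of $C$ or auxiliary variables. Every input accepted by $C$ extends to an assignment that passes all tests. If an assignment passes more than a $\tau$-fraction of the tests, then its input part is at relative Hamming distance less than $\delta_0$ from some input accepted by $C$.
\end{fact}

\begin{fact}[{\citealp[Proposition~2.1.1]{Talagrand95}}]\label{fact:conc}
Let $W\subseteq\{0,1\}^d$ have density at least $\epsilon$. A uniformly random point is at Hamming distance at least $t$ from $W$ with probability at most $\epsilon^{-1}\exp(-t^2/d)$.
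\end{fact}

\section{Proof of the Main Result}\label{sec:proof}

We reduce from the $\Sigma_2^p$-complete problem of deciding a sentence
\[
\Phi:\qquad \exists u\in\{0,1\}^n\ \ \forall w\in\{0,1\}^{n}\colon\ \psi(u,w)=1,
\]
where $\psi$ is a Boolean formula. We write $\omega(G)$ for the clique number of a graph $G$.

The first lemma attaches a coloring to every $u$. Any given set correlates with only a few of these colorings, and we can find them.

\begin{lemma}\label{lem:color}
Let $q$ be a power of two and let $1/\tau\ge q$ be an integer. There are a set $I$ with $|I|\ge4/\tau$ and colorings $\chi_u\colon I\to[q]$ for $u\in\{0,1\}^n$, each with $q$ classes of equal size, with the following property. In time polynomial in $n$ and $1/\tau$, one can construct $I$ and, given any $T\subseteq I$, list the set
\[
\Lambda(T)=\Big\{u \colon |T\cap\chi_u^{-1}(j)|>\frac{|T|}{q}+2\tau|I|\ \text{ for some } j\in[q]\Big\}.
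\]
\end{lemma}
\begin{proof}
Let $Q$ be the least power of two greater than $4n/\tau^4$, and let $\F$ be the field of order $Q$. Since $q$ divides $Q$, there is a map $\pi\colon\F\to[q]$ with fibers of equal size. Let $P_u$ be the polynomial of degree less than $n$ with coefficient vector $u$. Define
\[
I=\F^3,\qquad \chi_u(\xi,\mu,\nu)=\pi\big(\mu P_u(\xi)+\nu\big).
\]
Varying $\nu$ shows that the color classes have equal size.

Fix $T\subseteq I$ and $j\in[q]$. Equip functions on $\F^2$ with the inner product given by the uniform probability measure. For $\zeta\in\F$, let
\[
g_\zeta(\mu,\nu)=\mathbf{1}[\pi(\mu\zeta+\nu)=j]-1/q .
\]
These functions have mean zero and norm at most one. They are pairwise orthogonal, because $(\mu\zeta+\nu,\mu\zeta'+\nu)$ is uniform on $\F^2$ when $\zeta\ne\zeta'$. Let $T_\xi$ be the indicator function of $\{(\mu,\nu)\colon(\xi,\mu,\nu)\in T\}$. Bessel's inequality gives $\sum_\zeta\langle T_\xi,g_\zeta\rangle^2\le1$ for every $\xi$. Hence the set
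\[
\Gamma=\{(\xi,\zeta)\colon\langle T_\xi,g_\zeta\rangle>\tau\}
\]
has at most $Q/\tau^2$ elements.

Suppose that $u$ belongs to $\Lambda(T)$ because of color $j$. Then
\[
\frac1Q\sum_{\xi\in\F}\langle T_\xi,g_{P_u(\xi)}\rangle=\frac{|T\cap\chi_u^{-1}(j)|-|T|/q}{|I|}>2\tau .
\]
Each summand is at most one, so more than $\tau Q$ summands exceed $\tau$. Thus the graph of $P_u$ contains more than $\tau Q>2\sqrt{nQ}/\tau\ge2\sqrt{n|\Gamma|}$ points of $\Gamma$. We apply Fact~\ref{fact:GS} for each $j$ and check every returned polynomial against the definition of $\Lambda(T)$.
\end{proof}

In the next two lemmas, the vertices of each graph are partitioned into possibly empty \emph{blocks} indexed by $I$. The \emph{block count} of a vertex set is the vector of the sizes of its intersections with the blocks.

\begin{lemma}\label{lem:pcp}
Let $C$ be a circuit, let $\cF=\{T\subseteq I\colon C(T,\bar w)=1\text{ for some }\bar w\}$, and let $\tau\in(0,1/2]$. In time polynomial in $|I|$, $|C|$, and $1/\tau$, one can construct an integer $M\ge1$ and a graph $H$ with blocks $(U_i)_{i\in I}$ such that:
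\begin{enumerate}[(a)]
\item Every clique has at most $M$ vertices in each block. The indices of the blocks in which it has more than $\tau M$ vertices, if there are any, lie in a single member of $\cF$.
\item For every $T\in\cF$, some clique has exactly $M$ vertices in each block $U_i$ with $i\in T$, and no other vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
Encode pairs $(T,\bar w)$ with the code of Fact~\ref{fact:code}. For $i\in I$, let $C_i$ be a circuit that accepts exactly the encodings of pairs with $C(T,\bar w)=1$ and $i\in T$. It has polynomial size because the code is linear. Apply Fact~\ref{fact:pcp} to each $C_i$, using the same input variables for all $i$ and separate auxiliary variables. The list lengths are powers of two, so by repeating lists we can give them a common length $M$.

The block $U_i$ has one vertex for each position in the $i$th list and each accepting assignment to the variables of the test in that position. Two distinct vertices of $H$ are adjacent if their assignments agree on all common variables.

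A clique contains at most one vertex per position of each list, which gives the bound $M$. Its assignments are consistent, so they extend to one assignment of all variables. If the clique has more than $\tau M$ vertices in $U_i$, this assignment passes more than a $\tau$-fraction of the $i$th list. Its input part is then at relative distance less than $\delta_0$ from the encoding of a pair $(T_i,\bar w_i)$ with $i\in T_i\in\cF$. Any two such encodings are at relative distance less than $2\delta_0$, so they coincide. This proves (a).

For (b), assign to the inputs the encoding of a pair $(T,\bar w)$ accepted by $C$. For each $i\in T$, choose the auxiliary variables so that all tests in the $i$th list pass. The vertices of these blocks that agree with this assignment form the required clique.
\end{proof}

The graph $H$ is fragile, since the leader could delete exactly those vertices that valid proofs use. The next lemma removes this weakness and, apart from cliques of size at most four, creates no new block counts.

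\begin{lemma}\label{lem:robust}
Let $H$ be a graph with $N$ vertices and blocks $(U_i)_{i\in I}$, and let $\epsilon\in(0,1)$. In time polynomial in $N$, $|I|$, and $1/\epsilon$, one can construct a graph $G$ with nonempty blocks of equal size, indexed by $I$, such that:
\begin{enumerate}[(a)]
\item Every clique of $G$ with at least five vertices has the same block count as some clique of $H$.
\item Let $Y$ be a clique of $H$. If $W\subseteq V(G)$ contains at least an $\epsilon$-fraction of block $i$ whenever $Y\cap U_i\neq\emptyset$, then $W$ contains a clique with the same block count as $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d=576\lceil\log_2((N+1)/\epsilon)\rceil$, so that $2^d$ is polynomial in $N$ and $1/\epsilon$. Write $\|\cdot\|$ for Hamming weight on $\F_2^d$. We first choose vectors $e(v)\in\F_2^d$ for $v\in V(H)$ such that, with $e(A)=\sum_{v\in A}e(v)$,
\begin{equation}\label{eq:sep}
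\|e(A)\|>d/4\qquad\text{for all }A\subseteq V(H)\text{ with }1\le|A|\le6 .
\end{equation}
We choose them one at a time. A new vector must avoid the balls of radius $d/4$ around the sums of at most five earlier vectors, including the empty sum. There are at most $(N+1)^5$ such balls. By Hoeffding's inequality, each has density at most $\exp(-d/8)<(N+1)^{-5}$. A valid vector therefore exists, and exhaustive search finds it.

The vertex set of $G$ is $I\times\F_2^d$, with blocks $\{i\}\times\F_2^d$. Distinct vertices $(i,h)$ and $(i',h')$ are adjacent if $H$ has an edge $\{v,v'\}$ such that
\begin{equation}\label{eq:adj}
v\in U_i,\qquad v'\in U_{i'},\qquad \|h+h'+e(v)+e(v')\|\le d/12 .
\end{equation}

(a) Let $(i_0,h_0),\ldots,(i_k,h_k)$ be a clique of $G$ with $k\ge4$. For each unordered pair $j\ne l$, fix an edge $A_{jl}$ of $H$ that witnesses \eqref{eq:adj}. For distinct $j,l\ge1$, add the three vectors in \eqref{eq:adj} for the pairs $0j$, $0l$, and $jl$. The terms $h_0,h_j,h_l$ cancel, and we obtain
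\[
\|e(A_{0j}\mathbin{\triangle}A_{0l}\mathbin{\triangle}A_{jl})\|\le d/4 .
\]
This symmetric difference has at most six elements, so it is empty by \eqref{eq:sep}. Thus $A_{0j}\mathbin{\triangle}A_{0l}=A_{jl}$, and the edges $A_{01},\ldots,A_{0k}$ are distinct and pairwise intersecting. Such a family is a star or a triangle, and $k\ge4$ excludes the triangle. Hence $A_{0j}=\{v_0,v_j\}$ for distinct vertices $v_0,\ldots,v_k$, and then $A_{jl}=\{v_j,v_l\}$. These vertices form a clique of $H$.

To compare block counts, fix $i\in I$. By \eqref{eq:adj}, $|A_{jl}\cap U_i|=\mathbf{1}[i_j=i]+\mathbf{1}[i_l=i]$. Summing over all pairs gives $k\,|\{j\colon v_j\in U_i\}|=k\,|\{j\colon i_j=i\}|$, as required.

(b) Let $W_i=\{h\colon(i,h)\in W\}$, let $i(v)$ be the block index of $v$, and choose $g\in\F_2^d$ uniformly at random. For each $v\in Y$, the point $g+e(v)$ is uniform. By Fact~\ref{fact:conc}, its distance from $W_{i(v)}$ exceeds $d/24$ with probability at most
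\[
\epsilon^{-1}\exp(-d/576)\le1/(N+1).
\]
Since $|Y|\le N$, there are one vector $g$ and points $h_v\in W_{i(v)}$ with $\|h_v+g+e(v)\|\le d/24$ for all $v\in Y$. For distinct $v,v'\in Y$, it follows that
\[
\|h_v+h_{v'}+e(v)+e(v')\|\le d/12 .
\]
By \eqref{eq:sep}, this forces $h_v\ne h_{v'}$. The vertices $(i(v),h_v)$ are therefore distinct, lie in $W$, and are pairwise adjacent by \eqref{eq:adj}.
\end{proof}

Together, the three lemmas give the gap theorem from which all our hardness results follow.

\begin{theorem}\label{thm:gap}
Given a sentence $\Phi$, a power of two $q$, and a positive integer $1/\epsilon$, one can construct a graph $G$ and an integer $K\ge1$ in time polynomial in $|\Phi|$, $q$, and $1/\epsilon$ such that:
\begin{enumerate}[(a)]
\item If $\Phi$ is true, then $V(G)$ has a partition into sets $W_1,\ldots,W_q$ of equal size with $\omega(G[W_j])\le(1+\epsilon)K/q$ for all $j$.
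\item If $\Phi$ is false, then $\omega(G[W])\ge K$ for every $W\subseteq V(G)$ with $|W|\ge\epsilon|V(G)|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:color} with $\tau=\epsilon^2/(6q)$, and let $k=\lceil\epsilon|I|/2\rceil$. Then
\begin{equation}\label{eq:param}
12\le3\tau|I|\le\epsilon k/q .
\end{equation}
Let $\cF$ consist of the sets $T\subseteq I$ of size $k$ such that every $u\in\Lambda(T)$ has a \emph{refutation}, that is, a vector $w$ with $\psi(u,w)=0$. A circuit of polynomial size can check $|T|=k$, compute $\Lambda(T)$, and verify a list $\bar w$ of refutations. Apply Lemma~\ref{lem:pcp} to this circuit and $\tau$ to obtain $H$ and $M$. Then apply Lemma~\ref{lem:robust} to $H$ and $\epsilon/2$ to obtain $G$. Set $K=kM$.

(a) Let $u^\star$ be an assignment without a refutation. Then $u^\star\notin\Lambda(T)$ for every $T\in\cF$. Let $W_j$ be the union of the blocks $i$ of $G$ with $\chi_{u^\star}(i)=j$. These sets have equal size.

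Consider a clique in $W_j$. Since $K/q\ge12$ by \eqref{eq:param}, we may assume that it has at least five vertices. By Lemma~\ref{lem:robust}(a), its block count is that of a clique of $H$. Call a block \emph{heavy} if the clique has more than $\tau M$ vertices in it. By Lemma~\ref{lem:pcp}(a), the heavy blocks, if there are any, have indices in $T\cap\chi_{u^\star}^{-1}(j)$ for a single $T\in\cF$. As $u^\star\notin\Lambda(T)$, there are at most $k/q+2\tau|I|$ of them. By \eqref{eq:param}, the size of the clique is at most
\[
M\big(k/q+2\tau|I|\big)+\tau M|I|\le(1+\epsilon)K/q .
\]

(b) Now every $u$ has a refutation, so $\cF$ contains all sets of size $k$. Suppose $|W|\ge\epsilon|V(G)|$. Then $W$ has density at least $\epsilon/2$ in at least $\epsilon|I|/2$ blocks. Let $T$ index $k$ of them. Lemma~\ref{lem:pcp}(b) gives a clique of $H$ of size $kM$ supported on these blocks, and Lemma~\ref{lem:robust}(b) gives a clique of the same size in $W$.
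\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of part (i)]
Roundability, applied to $y=\bar x_i$, shows that the choice in Line~\ref{line:choose} is possible. Summing over areas gives $\sum_i c_i^\top x_i\le\beta E$. Since attacks are nonnegative vectors, $D_s(x,z)\le\rho D_s(\bar x,z)$ for all $s$ and $z\in\Z_s$. Therefore
\[
f^\star(\beta E)\le F(x)\le\rho F(\bar x)=\rho\,LB\le\rho f^\star(E).
\]
The running time was established in Section~\ref{sec:prelim}.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Constants.} Since the menu is not roundable, there is $y\in\Delta$ such that each $r\in[m]$ satisfies $c_r>\beta c^\top y$ or satisfies $\alpha_r>\rho\alpha^\top y$ for some $\alpha\in\A$. Fix one such strict inequality for each $r$. These $m$ inequalities persist near $y$, so we may assume that $qy$ is integral for some power of two $q$.

Call $r$ \emph{cheap} if $c_r\le\beta c^\top y$. A treatment of least cost is cheap. For each cheap $r$, select a profile with $\alpha_r>\rho\alpha^\top y$. Rescale each distinct selected profile by a positive rational, so that $\alpha^\top y=1$ if $\alpha^\top y>0$, and so that all its positive entries exceed $\rho$ otherwise. We obtain a set $\B$ with $1\le|\B|\le\min\{m,|\A|\}$, members $\alpha^{(r)}\in\B$, and a number $\rho'>\rho$ such that
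\begin{equation}\label{eq:B}
\alpha^\top y\le1\ \text{ for all }\alpha\in\B,\qquad \alpha^{(r)}_r\ge\rho'\ \text{ for all cheap }r .
\end{equation}
If all treatments are cheap, let $\sigma=1$. Otherwise, let $\sigma=1-\beta c^\top y/c^+>0$, where $c^+$ is the least cost of a treatment that is not cheap. Choose positive integers $1/\epsilon$ and $J$ with
\[
\epsilon\le\frac{\sigma}{2m},\qquad (1-\epsilon)\rho'>(1+\epsilon)\rho,\qquad (1-1/m)^{\sigma J/2}\le\epsilon .
\]
None of these quantities depends on $\Phi$.

\emph{The instance.} Apply Theorem~\ref{thm:gap} to $\Phi$, $q$, and $\epsilon$. The areas are the vertices of the disjoint union of $J$ copies of $G$. There is one period, and every nonadjacent pair of areas is a cluster with limit one. The attacks are therefore the cliques of the individual copies. Every area has cost vector $c$, and $E=|V|\,c^\top y$. The scenarios are the elements $s=(s_1,\ldots,s_J)$ of $\B^J$, with equal probabilities. In scenario $s$, every area of copy $l$ has damage vector $s_l$. This instance is feasible, uses the menu, and has one scenario if $|\A|=1$. Set $\theta=(1+\epsilon)K$.

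\emph{Suppose $\Phi$ is true.} In every copy, assign treatment $r$ to $qy_r$ of the classes $W_1,\ldots,W_q$. This plan costs exactly $E$. Any attack contains at most $qy_r\cdot(1+\epsilon)K/q=\theta y_r$ areas with treatment $r$. Its damage is thus at most $\theta\,\alpha^\top y$ for some $\alpha\in\B$. By \eqref{eq:B}, $f^\star(E)\le\theta$.

\emph{Suppose $\Phi$ is false.} Let $x\in\X(\beta E)$. By the definition of $\sigma$, at least a $\sigma$-fraction of the areas receive a cheap treatment. Hence there are at least $\sigma J/2$ copies in which this fraction is at least $\sigma/2$. In each such copy $l$, a single cheap treatment $r_l$ is applied to a set of density at least $\sigma/(2m)\ge\epsilon$. By Theorem~\ref{thm:gap}(b), this set contains a clique of size $K$. If $s_l=\alpha^{(r_l)}$, then attacking this clique causes damage at least $\rho'K$.

The events $s_l=\alpha^{(r_l)}$ are independent, and each has probability at least $1/m$. By the choice of $J$, at least one occurs with probability at least $1-\epsilon$. Thus
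\[
F(x)\ge(1-\epsilon)\rho'K>\rho\,\theta ,
\]
and so $f^\star(\beta E)>\rho\theta$.

\emph{Consequence for algorithms.} On these instances, a $(\beta,\rho)$-plan $x$ satisfies $F(x)\le\rho\theta$ if and only if $\Phi$ is true, and $F(x)$ is computed by $|\cS|$ MILP solves. A $(\beta,\rho)$-bound $L$ satisfies $L\le\theta$ if and only if $\Phi$ is true. An oracle algorithm for either task would therefore give $\Sigma_2^p=\PNP$.
\end{proof}

\section{Maximum Clique Interdiction Problem}\label{sec:clique}

In this problem, the leader deletes at most $E$ vertices of an unweighted graph on $V$ to minimize the clique number of the remainder \citep{Furini19}. It is the case of \ref{eq:P} with one scenario, one period, a cluster with limit one for each nonadjacent pair, and the treatments ``keep'' and ``delete''. All cost vectors equal $(0,1)$ and all damage vectors equal $(1,0)$. In the \emph{blocker} version, the leader minimizes the number of deletions needed to bring the clique number below a given value.

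\begin{corollary}\label{cor:clique}
For unweighted clique interdiction, the following statements hold.
\begin{enumerate}[(a)]
\item An oracle algorithm computes $(\beta,\rho)$-plans if $1/\beta+1/\rho\le1$. For all other rationals $\beta,\rho\ge1$, none does unless $\Sigma_2^p=\PNP$.
\item There is $\delta>0$ such that it is $\Sigma_2^p$-hard to approximate the optimal value within a factor $|V|^\delta$. The same holds for the blocker version.
\item An oracle algorithm achieves the ratio $2+\sqrt{2|V|}$ without exceeding the budget.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $y=(1-t,t)$. In Definition~\ref{def:round}, ``keep'' is valid exactly when $t\le1-1/\rho$, and ``delete'' exactly when $t\ge1/\beta$. These ranges cover $[0,1]$ if and only if $1/\beta+1/\rho\le1$. In the hard instances of Theorem~\ref{thm:main} for this menu, all areas have the same cost and damage vectors, so the instances are unweighted after scaling.

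(b) Apply Theorem~\ref{thm:gap} with $\epsilon=1/q$, where $q$ is the least power of two that is at least $\max\{|\Phi|,8\}$. Then $|V|\le q^{\gamma}$ for an absolute constant $\gamma$. Let $E=(1-1/q)|V|$. If $\Phi$ is true, keeping only $W_1$ gives clique number at most $2K/q$. If $\Phi$ is false, every plan leaves a clique of size $K$. The ratio is $q/2>\sqrt q\ge|V|^{1/(2\gamma)}$.

For the blocker version, require a clique number below $K$. If $\Phi$ is true, deleting the $|V|/q$ vertices of $W_1$ leaves clique number at most $(q-1)(1+1/q)K/q<K$. If $\Phi$ is false, more than $(1-1/q)|V|$ deletions are needed. The ratio exceeds $q-1\ge q/2$.

(c) We may assume that $E<|V|$ is an integer. Let $y_i$ be the ``keep'' coordinate of $\bar x_i$ in an optimal solution of \eqref{eq:R}. Keep the set $W$ of the $|V|-E$ vertices with the largest $y_i$. Let $\mu=\min_{i\in W}y_i$ and $W'=\{i\in W\colon y_i<1/2\}$. Since $\sum_i y_i\ge|W|$,
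\[
|W'|/2\le\sum_{i\in W}(1-y_i)\le\sum_{i\notin W}y_i\le\mu|V| .
\]
Every clique has $y$-weight at most $LB$, so it has at most $2LB$ vertices in $W\setminus W'$. If it has $\kappa$ vertices in $W'$, then $\kappa\mu\le LB$ and $\kappa\le2\mu|V|$, so $\kappa^2\le2|V|\,LB$. The claim follows from $f^\star(E)\ge\max\{1,LB\}$.
\end{proof}

For example, an oracle algorithm can come within a factor of two of the optimum using twice the budget. Unless the hierarchy collapses, neither factor can be reduced while the other is kept.

\section{Bilevel Fuel Treatment Planning}\label{sec:fuel}

\subsection{Three Ordered Treatments}

The experiments of \citet{LM26} offer three options: no treatment, prescribed burning, and thinning from below. Their menu is
\[
c=(0,1,5),\qquad \A=\big(\{1\}\times[0.5,0.8]\times[0.1,0.4]\big)\cap\mathbb{Q}^3 .
\]

\begin{proposition}
This menu is $(\beta,\rho)$-roundable if and only if
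\[
\rho\ge\rho^\star(\beta)=\max\Big\{\frac{2\beta}{2\beta-1},\ \frac{32\beta}{39\beta-35}\Big\}.
\]
\end{proposition}
\begin{proof}
Let $t=c^\top y=y_2+5y_3$. Every profile is decreasing, so the best choice is the most expensive $r$ with $c_r\le\beta t$. If $\beta t\ge5$, then $r=3$, and $\alpha_3\le\alpha^\top y$ imposes no condition on $\rho$.

If $\beta t<1$, then $r=1$. The minimum of $\alpha^\top y/\alpha_1$ over $\A$ is $1-0.5y_2-0.9y_3\ge1-t/2$, with equality when $y_3=0$. The infimum over this range is $1-1/(2\beta)$, which gives the first term.

If $1\le\beta t<5$, then $r=2$. The minimum of $\alpha^\top y/\alpha_2$ over $\A$ is
\[
\tfrac54y_1+y_2+\tfrac18y_3=\frac{39-7t+y_1}{32}>\frac{39-35/\beta}{32}.
\]
For $\beta<5$, the last expression is approached by taking $y_1=0$ and $t\uparrow5/\beta$, which gives the second term. For $\beta\ge5$, the second term is at most one and this range imposes no condition.
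\end{proof}

By Theorem~\ref{thm:main}, $\rho^\star(\beta)$ is the best ratio that an oracle algorithm can guarantee for this menu unless $\Sigma_2^p=\PNP$. It equals $8$ at the nominal budget and $64/43\approx1.49$ at twice the budget. Guaranteeing damage within $10\%$ of the optimum requires $\beta\ge5.5$. These are worst-case values over all budgets and cluster structures, and they do not predict the gaps on a random test bed.

\subsection{Treatments of Uncertain Effectiveness}

Uncertainty alone can create the hardness. Suppose that $m\ge2$ treatments have equal cost and that the weather determines which one of them fails in each area. Then $c=(1,\ldots,1)$ and $\A$ consists of the $m$ unit vectors. With one period and one scenario, the leader avoids all damage by inspection.

The menu is roundable exactly when every $y\in\Delta$ has a coordinate of at least $1/\rho$, that is, when $\rho\ge m$. By Theorem~\ref{thm:main}, every ratio $\rho<m$ is $\Sigma_2^p$-hard with one period and a constant number of scenarios, although each scenario taken alone is trivial.

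\section{Concluding remarks}\label{sec:concl}

For every treatment menu, we have determined the guarantees that polynomially many MILP solves can provide for \ref{eq:P}, assuming that the polynomial hierarchy does not collapse. The convex relaxation and the Lagrangian bound of scenario decomposition both attain them. Adding polynomially many branching steps, no-good cuts, or auxiliary integer variables cannot improve the worst case.

Several questions remain. The exponent $\delta$ in Corollary~\ref{cor:clique} is very small, and we do not know whether it can be raised to nearly $1/2$. Our instances place each area in many clusters, so better ratios may be possible when the overlap of clusters is bounded. It would also be useful to find the thresholds for several budget constraints, and for each fixed number of scenarios.

\end{document}
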